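# Local Private Independence Testing: The Optimal Noncentral Parameter of Non-Interactive Tests on Large Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaboardi and Rogers designed chi-square tests for the local model of differential privacy and proposed ranking such tests by their noncentral parameters. We determine how far their bit flipping test of independence can be improved under this criterion. We consider all non-interactive $\epsilon$-locally private chi-square tests on $r\times c$ tables. We measure dependence by Euclidean distance from rank one, and take the worst case over unknown marginals whose entries are at most $s$ and $t$. For all fixed $\epsilon,s,t$, we find the optimal noncentral parameter, with its exact constant, in the limit $r,c\to\infty$. An explicit test achieves this value on tables of every size. With unrestricted marginals, the bit flipping test is within a factor $\frac65\cdot\frac{rc}{(r-1)(c-1)}$ of optimal for every $\epsilon$. For $s,t\le1/2$, the factor by which it can be improved on large tables, maximized over $\epsilon$, is $(27st)^{-1/2}+O(1)$.

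## 1 Introduction

The chi-square test of independence is the usual way to decide whether two categorical attributes are related. When the attributes are sensitive, the analyst may not be allowed to see them. In the *local model* of differential privacy, each individual randomizes their own record, and the test must work from the randomized reports.

Gaboardi and Rogers (2017) constructed statistics for this model that keep a chi-square limit. They compared their goodness of fit tests through the coefficient of the squared Euclidean effect size in the noncentral parameter, and their independence tests by simulation. Their comparison covers three randomizers and does not say how much better some other randomizer could be.

For independence, the difficulty is that the null hypothesis does not specify the marginals. A non-interactive test must choose its randomizers before it learns anything about them. We therefore ask for the largest coefficient that can be guaranteed for all marginals with entries at most $s$ and $t$. Taking $s=t=1$ imposes no restriction.

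Our main contribution is the exact answer for large tables. Put $a=e^\epsilon-1$ and $\tau=\min(s,\frac12)\min(t,\frac12)$. With $B\sim\mathrm{Binomial}(2,q)$, define

$$
M(q,\tau)=\mathbb E\left[\frac1{1+aq(1-4\tau)+a\tau(1+B)}\right],
\qquad
\Lambda(\tau)=\max_{0\le q\le1}\frac{a^2q(1-q)}{1+aq}\,M(q,\tau).
\tag{1}
$$

We give a test, `LocalScoreIND`, whose coefficient is at least $\Lambda(\tau)$ on every table. We then show that no non-interactive $\epsilon$-locally private chi-square test has coefficient above $(1+o(1))\Lambda(\tau)$ as $r,c\to\infty$ with $\epsilon,s,t$ fixed. This holds even with public randomness and a different randomizer for each individual. It follows from a finite-sample lower bound that applies to arbitrary decision rules.

The lower bound rests on an extremal inequality for bipartite graphs. Each output of a randomizer corresponds to a graph, and we prove that a random graph is asymptotically the most informative one of a given density. For the test, the challenge is to identify the least favorable marginals. The optimal statistic is not a function of the sum of the reports, and its information matrix is nonlinear in the marginals.

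These results quantify the room left by the bit flipping test `LocalBitFlipIND` of Gaboardi and Rogers. On large tables with unrestricted marginals, its coefficient cannot be raised by more than 20%, whatever $\epsilon$ is. For general $\tau$, the best improvement factor over all $\epsilon$ is $(27\tau)^{-1/2}+O(1)$.

## 2 Related Works

Private chi-square tests were first developed in the curator model (Gaboardi et al., 2016; Kifer and Rogers, 2017). The closest work to ours is Gaboardi and Rogers (2017), which we review in Section 4.1. Friedberg and Rogers (2022) apply the same approach when only a group label is privatized.

Sheffet (2018) and Acharya et al. (2019, 2021) study the sample complexity of local private independence testing in total variation distance. For $\epsilon\le1$ and constant error probabilities, Acharya et al. determine it on square tables up to constant factors, and show that public randomness gives a polynomial saving. Our question concerns exact constants at all privacy levels. The noncentral parameter governs the sample size when the table is fixed, the alternative is close, and the significance level is small. The number of degrees of freedom does not matter to first order in that regime, so our bound is consistent with their saving.

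Exact constants are known for estimating a distribution, where subset selection is optimal and the uniform distribution is least favorable (Ye and Barg, 2018, 2019; Pan, 2026). Our value $\Lambda(0)=\sinh^2(\epsilon/2)$ corresponds to their large-alphabet constant. Steinberger (2024) attains the optimal Fisher information for a scalar parameter with a two-stage interactive procedure. We know of no earlier exact optimality result for non-interactive independence testing with unknown marginals.

Several of our tools are borrowed. The reduction to staircase randomizers is due to Kairouz et al. (2014). Our randomizer belongs to the unary encoding family of Erlingsson et al. (2014) and Wang et al. (2017). Tuning a randomizer to the largest frequency appears in Pan (2024). Our statistic combines Le Cam's one-step estimator (van der Vaart, 1998) with the minimum chi-square method (Ferguson, 1996). The graph inequality is in the spirit of the fact that quasirandom graphs minimize the density of four-cycles (Chung et al., 1989).

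## 3 Preliminaries

Each of $n$ individuals holds an independent sample from a distribution $p$ on the cells $x\in[r]\times[c]$, where $r,c\ge2$. We treat $r\times c$ matrices as vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal H$ be the space of matrices whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Throughout, $\epsilon>0$ and $a=e^\epsilon-1$.

**Definition 3.1.** A randomizer $Q$ is *$\epsilon$-DP* if $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all cells $x,x'$ and all events $S$. An algorithm is *non-interactive $\epsilon$-LDP* if each individual sends one report through an $\epsilon$-DP randomizer, and the output is computed from the reports and a public seed. The seed is independent of the data. The randomizer may depend on the seed and on the individual's index, but not on other reports.

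A *staircase* randomizer has outputs $z\in\{0,1\}^{r\times c}$ and the form $Q(z\mid x)=w(z)(1+az_x)$ with $w\ge0$. Write $\bar z$ for the average entry of $z$. Averaging $\sum_zQ(z\mid x)=1$ over $x$ gives

$$
\sum_z w(z)(1+a\bar z)=1. \tag{2}
$$

The Fisher information of one report at $p$, in a direction $\Delta\in\mathcal H$, is

$$
I(p;\Delta)=a^2\sum_z w(z)\frac{\langle\Delta,z\rangle^2}{1+a\langle p,z\rangle}. \tag{3}
$$

**Lemma 3.2** (Kairouz et al., 2014). *Every $\epsilon$-DP randomizer is a post-processing of a staircase randomizer.*

*Proof.* Let $m(y)$ be the minimum over $x$ of the output densities with respect to a common measure. The density given $x$ is then $m(y)(1+a\theta_x(y))$ with $\theta_x(y)\in[0,1]$. Let $\mathcal B_\theta$ be the law of independent bits with means $\theta_x$. The joint density $m(y)\mathcal B_{\theta(y)}(z)(1+az_x)$ has the required $y$-marginal and a staircase $z$-marginal. The law of $y$ given $z$ does not depend on $x$. ∎

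## 4 Chi-Square Independence Tests

The null hypothesis is $\mathrm H_0:p=\pi\sigma^\top$ for unknown probability vectors $\pi,\sigma$. For $s\in[1/r,1]$ and $t\in[1/c,1]$, let

$$
\mathcal N(s,t)=\{\pi\sigma^\top:\ \max_i\pi_i\le s,\ \max_j\sigma_j\le t\}.
$$

A table satisfies $\mathrm H_0$ exactly when it has rank one. We measure dependence by the Euclidean distance $\delta(p)$ from $p$ to the matrices of rank at most one.

Let $P_\pi$ and $P_\sigma$ be the orthogonal projections onto $\pi^\perp$ and $\sigma^\perp$. The normal space to the rank-one matrices at $p=\pi\sigma^\top$ consists of the matrices $f$ with $\pi^\top f=0$ and $f\sigma=0$, which we call *normal*. Hence, for $\Delta\in\mathcal H$,

$$
\sqrt n\,\delta(p+\Delta/\sqrt n)\to\|P_\pi\Delta P_\sigma\|.
$$

For uniform marginals and a perturbation with zero row and column sums, this limit is simply $\|\Delta\|$.

**Definition 4.1.** A *chi-square test* for $\mathcal N(s,t)$ is a sequence of statistics $T_n$, together with an integer $\nu\ge1$, that has the following property. For every $p\in\mathcal N(s,t)$ with positive entries and every $\Delta\in\mathcal H$, data from $p+\Delta/\sqrt n$ give

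$$
T_n\xrightarrow{D}\chi^2_\nu(\mu(p,\Delta)),\qquad\text{with }\mu(p,0)=0 .
$$

Its *coefficient* is the largest $\lambda$ such that $\mu(p,\Delta)\ge\lambda\|P_\pi\Delta P_\sigma\|^2$ for all such $p$ and $\Delta$.

We will use the notation

$$
s_0=\min(s,\tfrac12),\qquad t_0=\min(t,\tfrac12),\qquad \tau=s_0t_0,\qquad \kappa=\frac{rc}{(r-1)(c-1)},
$$

$$
\tilde s=\frac{rs_0-1}{r-2},\qquad \tilde t=\frac{ct_0-1}{c-2},\qquad\tilde\tau=\tilde s\tilde t .
$$

We set $\tilde s=\frac12$ if $r=2$, and $\tilde t=\frac12$ if $c=2$.

**Theorem 4.2.** *Let $\lambda^\star$ be the supremum of the coefficients of non-interactive $\epsilon$-LDP chi-square tests for $\mathcal N(s,t)$. Then*

$$
\Lambda(\tau)\le\lambda^\star\le\kappa\,\Lambda(\tilde\tau).
$$

*If $s,t\ge\frac12$, then $\tilde\tau=\tau=\frac14$. For any fixed $\epsilon,s,t$, we have $\lambda^\star\to\Lambda(\tau)$ as $r,c\to\infty$.*

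The two inequalities are proved in Sections 5 and 6. The limit follows because $\kappa\to1$, $\tilde\tau\to\tau$, and $\Lambda$ is continuous.

We will need the following standard fact about minimum chi-square statistics. Let

$$
\mathcal T_p=\{u\sigma^\top+\pi v^\top:\ \mathbf 1^\top u=\mathbf 1^\top v=0\}
$$

be the tangent space of the null model. It is orthogonal to every normal matrix.

**Lemma 4.3.** *Let $p=\pi\sigma^\top$ have positive entries, and let $J$ be positive definite on $\mathcal H$. Suppose that $\sqrt n(\tilde p-p)\xrightarrow{D}\mathrm N(\Delta,J^{-1})$ in $\mathcal H$ and that $\hat J\xrightarrow{P}J$. Then, minimizing over probability vectors,*

$$
n\min_{\theta_1,\theta_2}\big\langle\tilde p-\theta_1\theta_2^\top,\ \hat J(\tilde p-\theta_1\theta_2^\top)\big\rangle
\xrightarrow{D}\chi^2_{(r-1)(c-1)}\Big(\min_{h\in\mathcal T_p}\langle\Delta-h,J(\Delta-h)\rangle\Big).
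$$

*Proof.* Comparison with the candidate $p$ shows that the minimizer lies within $O_P(n^{-1/2})$ of $p$. In that region the null model differs from $p+\mathcal T_p$ by $O_P(1/n)$. The statistic therefore converges to the squared $J$-distance from $\mathrm N(\Delta,J^{-1})$ to $\mathcal T_p$. This space has codimension $(r-1)(c-1)$ in $\mathcal H$. ∎

### 4.1 Prior Private Independence Tests in the Local Model

Gaboardi and Rogers (2017) give two $\epsilon$-LDP independence tests. Their third test uses Gaussian noise and satisfies a different privacy definition.

The test `LocalBitFlipIND` flips each entry of an individual's indicator matrix with probability $q_0=1/(e^{\epsilon/2}+1)$. It then uses the statistic of Lemma 4.3, where $\tilde p$ is the debiased average report, projected to have sum one. The matrix $J$ is the inverse of

$$
\Sigma_p=\mathrm{Diag}(p)-pp^\top+v_\epsilon\,\mathrm{Id},\qquad v_\epsilon=\frac{e^{\epsilon/2}}{(e^{\epsilon/2}-1)^2}. \tag{4}
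$$

The test `LocalExpIND` applies randomized response to the cell, so the reports have law $\check p=(1+ap)/(a+rc)$. It computes Pearson's statistic with the debiased marginals plugged in. We leave it out of our comparison because its stated $\chi^2_{(r-1)(c-1)}$ limit does not hold for all marginals. The plug-in marginals need not minimize the relevant quadratic form.

**Lemma 4.4.** *For $r=c=2$ and every $\epsilon>0$, there is a null with positive entries under which the statistic of* `LocalExpIND` *converges to $K\chi^2_1$ with $K>5/2$.*

With the 5% critical value of $\chi_1^2$, the limiting Type I error then exceeds 20%. The proof is in the appendix.

## 5 A Local Private Independence Test

### 5.1 Independence Test with Asymmetric Bit Flipping

Fix a maximizer $q\in(0,1)$ in (1). The function $q(1-q)/(1+aq)$ is strictly decreasing on $[q_0,1]$, and $M(\cdot,\tau)$ is nonincreasing. Therefore

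$$
q\le q_0<\tfrac12,\qquad 1+aq\le1+aq_0=\sqrt{1+a}. \tag{5}
$$

Put $q'=(1+a)q/(1+aq)$.

> **Algorithm 1.** Asymmetric Bit Flip Randomizer: $\mathcal M_q$
>
> **Input:** a cell $x$.
> 1. Draw $z_x\sim\mathrm{Bernoulli}(q')$.
> 2. Independently draw $z_{x'}\sim\mathrm{Bernoulli}(q)$ for each $x'\ne x$.
>
> **Output:** $z$.

This is the staircase randomizer with $w(z)=\mathcal B_q(z)/(1+aq)$, where $\mathcal B_q$ is the law of i.i.d. $\mathrm{Bernoulli}(q)$ bits. The test reweights each report using the score $g_p(z)=a\Pi z/(1+a\langle p,z\rangle)$.

> **Algorithm 2.** Local DP IND Test: `LocalScoreIND`
>
> **Input:** $x_1,\dots,x_n$, $\epsilon$, $s$, $t$, $\alpha$.
> 1. Collect $z^{(\ell)}=\mathcal M_q(x_\ell)$ for $\ell\in[n]$.
> 2. Let $\hat p$ be the Euclidean projection of $\big(\frac1n\sum_\ell z^{(\ell)}-q\big)/(q'-q)$ onto the probability simplex.
> 3. Set $g_\ell=g_{\hat p}(z^{(\ell)})$ and $\hat J=\frac1n\sum_\ell g_\ell g_\ell^\top$. If $\hat J$ is singular on $\mathcal H$, set $T_n=0$ and skip to the output.
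> 4. Set $\tilde p=\hat p+\hat J^{-1}\frac1n\sum_\ell g_\ell$, and let $T_n$ be the statistic of Lemma 4.3.
>
> **Output:** Reject if $T_n>\chi^2_{(r-1)(c-1),1-\alpha}$. Otherwise, fail to reject.

**Theorem 5.1.** `LocalScoreIND` *is a non-interactive $\epsilon$-LDP chi-square test with $\mu(p,\Delta)=\min_{h\in\mathcal T_p}I(p;\Delta-h)$.*

*Proof.* Privacy holds because $(1+az_x)/(1+az_{x'})\le e^\epsilon$.

Let $p_n=p+\Delta/\sqrt n$, and let $J$ be the matrix of the form $I(p;\cdot)$ on $\mathcal H$. It is positive definite since $w>0$. The score and its derivatives are bounded on the simplex, and its derivative along $\mathcal H$ is $-g_pg_p^\top$. Since $\hat p-p_n=O_P(n^{-1/2})$, we have $\hat J\xrightarrow{P}J$ and

$$
\frac1n\sum_\ell g_\ell=\frac1n\sum_\ell g_{p_n}(z^{(\ell)})-\hat J(\hat p-p_n)+O_P(1/n).
$$

Under $p_n$, the vectors $g_{p_n}(z^{(\ell)})$ are i.i.d., bounded and centered, and their covariance tends to $J$. Hence $\sqrt n(\tilde p-p_n)\xrightarrow{D}\mathrm N(0,J^{-1})$, and Lemma 4.3 applies. ∎

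### 5.2 The Least Favorable Marginals

We show that no marginals are worse than those with two equal heavy entries and the remaining mass spread thinly. The first lemma matches an arbitrary null with four equal cells of mass $\tau'$.

**Lemma 5.2.** *For each $p=\pi\sigma^\top\in\mathcal N(s,t)$ with positive entries, there is $\tau'\in(0,\tau]$ with the following properties.*

*(a) Every normal $f$ with $\|f\|=1$ satisfies $\sum_xp_x^2f_x^2\le\tau'^2$.*

*(b) We have $\sum_x\psi(p_x)\ge4\psi(\tau')$ whenever $\psi$ is convex and nondecreasing on $[0,\infty)$, $\psi(0)=0$, and $\psi(u)/u^2$ is nonincreasing.*

*Proof.* Let $\pi_1$ be the largest entry of $\pi$, and let $R=(\sum_{i\ge2}\pi_i^2)^{1/2}\le1-\pi_1$. Put $\tau_\pi=\min\{s,(\pi_1+R)/2\}$, so that $\tau_\pi\le s_0$.

Let $v\perp\pi$ be a unit vector. We claim that $\sum_i\pi_i^2v_i^2\le\tau_\pi^2$. The sum is at most $\pi_1^2\le s^2$, which proves the claim when $\pi_1\le R$. Suppose that $\pi_1>R$. Cauchy–Schwarz gives $\pi_1^2v_1^2\le R^2(1-v_1^2)$, so

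$$
\sum_i\pi_i^2v_i^2\le R^2+v_1^2(\pi_1^2-R^2)\le\frac{2\pi_1^2R^2}{\pi_1^2+R^2}\le\Big(\frac{\pi_1+R}2\Big)^2 .
$$

This proves the claim. Next, $\psi(\pi_i)\ge(\pi_i^2/R^2)\psi(R)$ for $i\ge2$. Hence

$$
\sum_i\psi(\pi_i)\ge\psi(\pi_1)+\psi(R)\ge2\psi(\tau_\pi).
$$

Define $\tau_\sigma$ in the same way, and put $\tau'=\tau_\pi\tau_\sigma$. For (a), apply the claim to the columns of $f$ and then to its rows. For (b), apply the last display to $u\mapsto\psi(u\sigma_j)$ for each $j$. Then apply its analogue for $\sigma$ to $u\mapsto\psi(\tau_\pi u)$. ∎

For $u\ge0$, define

$$
\varphi(u)=1-q+qe^{-u},\qquad k(u)=\frac{e^{-u}}{\varphi(u)^2}.
$$

The next two lemmas are proved in the appendix.

**Lemma 5.3.** *For $q\le\frac12$, the function $k$ is decreasing. If $G(y)=1/\int_0^\infty e^{-u}k(yu)\,du$, then $y\mapsto G(\sqrt y)$ is nondecreasing and concave on $[0,\infty)$.*

**Lemma 5.4.** *If $q$ attains the maximum in (1), then $M(q,\tau')\ge M(q,\tau)$ for all $\tau'\in[0,\tau]$.*

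**Theorem 5.5.** *The coefficient of* `LocalScoreIND` *is at least $\Lambda(\tau)$.*

*Proof.* Fix $p$, and take $\tau'$ from Lemma 5.2. It suffices to show that

$$
I(p;\Delta)\ge\Lambda(\tau)\langle f,\Delta\rangle^2 \tag{6}
$$

for all $\Delta\in\mathcal H$ and all normal $f$ with $\|f\|=1$. Indeed, subtracting $h\in\mathcal T_p$ from $\Delta$ does not change $\langle f,\Delta\rangle$, and the maximum of $\langle f,\Delta\rangle$ over these $f$ is $\|P_\pi\Delta P_\sigma\|$.

By (3),

$$
I(p;\Delta)=\frac{a^2}{1+aq}\int_0^\infty e^{-u}\,\mathbb E_{z\sim\mathcal B_q}\big[\langle\Delta,z\rangle^2e^{-au\langle p,z\rangle}\big]du .
$$

Tilting $\mathcal B_q$ by $e^{-au\langle p,z\rangle}$ keeps the bits independent and gives bit $x$ the variance $q(1-q)k(aup_x)$. Bounding a second moment below by a variance, we obtain

$$
\mathbb E\big[\langle\Delta,z\rangle^2e^{-au\langle p,z\rangle}\big]\ge q(1-q)\Big(\prod_x\varphi(aup_x)\Big)\sum_x\Delta_x^2\,k(aup_x).
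$$

Let $\psi(u)=\ln\varphi(u)+qu$. Then $\psi(0)=\psi'(0)=0$, and $\psi''=q(1-q)k$ is positive and decreasing. Thus $\psi(u)/u^2=\int_0^1(1-y)\psi''(uy)\,dy$ is nonincreasing. Lemma 5.2(b), applied to $\psi(au\,\cdot)$, gives

$$
e^{-u}\prod_x\varphi(aup_x)\ge e^{-u-auq(1-4\tau')}\varphi(au\tau')^4=\mathbb E\,e^{-uY},
$$

where $Y=1+aq(1-4\tau')+a\tau'\,\mathrm{Binomial}(4,q)$. Consequently,

$$
I(p;\Delta)\ge\frac{a^2q(1-q)}{1+aq}\sum_x\frac{\Delta_x^2}{H(p_x)},
$$

where $H$ is defined by

$$
\frac1{H(y)}=\mathbb E\int_0^\infty e^{-uY}k(auy)\,du=\mathbb E\left[\frac1{Y\,G(ay/Y)}\right].
$$

A weighted harmonic mean of positive, nondecreasing, concave functions has the same three properties. By Lemma 5.3, $y\mapsto H(\sqrt y)$ is therefore nondecreasing and concave. Jensen's inequality and Lemma 5.2(a) give $\sum_xf_x^2H(p_x)\le H(\tau')$. By Cauchy–Schwarz,

$$
\sum_x\frac{\Delta_x^2}{H(p_x)}\ge\frac{\langle f,\Delta\rangle^2}{H(\tau')}.
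$$

Finally,

$$
\frac1{H(\tau')}=\int_0^\infty e^{-u-auq(1-4\tau')-au\tau'}\varphi(au\tau')^2\,du=M(q,\tau').
$$

Lemma 5.4 now gives (6). ∎

## 6 A Lower Bound for Local Private Independence Tests

We hide the dependence in a $2\times2$ subtable. For rows $i,i'$ and columns $j,j'$, let

$$
\pi=\tilde s(\mathbf e_i+\mathbf e_{i'})+\frac{1-2\tilde s}r\mathbf 1,\qquad
\sigma=\tilde t(\mathbf e_j+\mathbf e_{j'})+\frac{1-2\tilde t}c\mathbf 1,\qquad
\Delta=\tfrac12(\mathbf e_i-\mathbf e_{i'})(\mathbf e_j-\mathbf e_{j'})^\top. \tag{7}
$$

When $i\ne i'$ and $j\ne j'$, we call $(p,\Delta)$ with $p=\pi\sigma^\top$ a *hard pair*. In that case $\pi_i=\pi_{i'}=s_0$ and $\sigma_j=\sigma_{j'}=t_0$, so $p\in\mathcal N(s,t)$ and $\Delta$ is a unit normal matrix.

For $0<\gamma\le2\tau$, the matrix $p+\gamma\Delta$ is a distribution with the same marginals as $p$. Its nonzero singular values are $\|\pi\|\|\sigma\|\ge2\tau$ and $\gamma$. Hence $\delta(p+\gamma\Delta)=\gamma$.

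### 6.1 An Inequality for Bipartite Graphs

An output $z$ of a staircase randomizer is the adjacency matrix of a bipartite graph. We bound its average contribution to (3) in terms of its density alone. The bound is the value obtained when the four bits in the subtable are independent and all rows and columns have density $\bar z$.

We first record a one-variable fact, proved in the appendix.

**Lemma 6.1.** *Let $b>0$ and $\rho\ge0$, and define*

$$
F(m)=m\int_0^1u^{b+2\rho m}\big(1-(1-u)m\big)^2du .
$$

*Then $(1-m)F(m)$ is concave on $[0,1]$.*

**Theorem 6.2.** *Let $z\in\{0,1\}^{r\times c}$ and $\tilde s,\tilde t\in[0,\frac12]$. Draw $i,i',j,j'$ independently and uniformly, allowing repetitions, and define $\pi,\sigma,\Delta$ by (7). Then*

$$
\mathbb E\left[\frac{\langle\Delta,z\rangle^2}{1+a\,\pi^\top z\sigma}\right]\le\bar z(1-\bar z)\,M(\bar z,\tilde s\tilde t).
$$

*Proof.* By continuity we may assume $\tilde\tau=\tilde s\tilde t>0$. Let $R_i$ and $C_j$ be the row and column averages of $z$. Put

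$$
S=z_{ij}-z_{ij'}-z_{i'j}+z_{i'j'}=2\langle\Delta,z\rangle,\qquad K=z_{ij}+z_{ij'}+z_{i'j}+z_{i'j'} .
$$

*Step 1: separating rows from columns.* We have

$$
\pi^\top z\sigma=\tilde\tau K+\tilde s(1-2\tilde t)(R_i+R_{i'})+\tilde t(1-2\tilde s)(C_j+C_{j'})+(1-2\tilde s)(1-2\tilde t)\bar z .
$$

Define

$$
b=\frac{1+a(1-2\tilde s)(1-2\tilde t)\bar z}{a\tilde\tau},\qquad\rho=\frac{\tilde s(1-2\tilde t)+\tilde t(1-2\tilde s)}{\tilde\tau}.
$$

Then $(1+a\pi^\top z\sigma)/(a\tilde\tau)$ is a convex combination, with fixed weights, of $b+\rho(R_i+R_{i'})+K$ and $b+\rho(C_j+C_{j'})+K$.

Also $a\tilde\tau(b+2\rho\bar z)=1+a\bar z(1-4\tilde\tau)$, which gives $F(\bar z)=a\tilde\tau\,\bar z\,M(\bar z,\tilde\tau)$. By convexity of the reciprocal and symmetry under transposition, it suffices to prove

$$
\mathbb E\left[\frac{S^2}{b+\rho(R_i+R_{i'})+K}\right]\le4(1-\bar z)F(\bar z). \tag{8}
$$

*Step 2: conditioning on the rows.* Fix $i,i'$, and write $d=R_i$, $d'=R_{i'}$ and $A=b+\rho(d+d')$. Let $\Gamma_{ii'}=\mathrm{Cov}_j(z_{ij},z_{i'j})$.

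For $u\in(0,1)$, put $y=1-u$, $D_j=z_{ij}-z_{i'j}$ and $W_j=u^{z_{ij}+z_{i'j}}$. With $\eta=d+d'-2dd'$ and $P=(1-yd)(1-yd')$, we have

$$
\mathbb E_jW_j=P+y^2\Gamma_{ii'},\qquad\mathbb E_jD_jW_j=u(d-d'),\qquad\mathbb E_jD_j^2W_j=u(\eta-2\Gamma_{ii'}).
$$

Now $S^2u^K=(D_j-D_{j'})^2W_jW_{j'}$ and $1/(A+K)=\int_0^1u^{A+K-1}du$. Since $j$ and $j'$ are independent,

$$
\begin{aligned}
\mathbb E_{j,j'}\frac{S^2}{A+K}
&=2\int_0^1u^A\big[(\eta-2\Gamma_{ii'})(P+y^2\Gamma_{ii'})-u(d-d')^2\big]du\\
&\le2\int_0^1u^A\big[\eta P-u(d-d')^2\big]du-2\,\Gamma_{ii'}L_{ii'} .
\end{aligned}\tag{9}
$$

Here we dropped a nonpositive multiple of $\Gamma_{ii'}^2$ and set

$$
L_{ii'}=\int_0^1u^A(2P-y^2\eta)\,du=\int_0^1u^A\big[2-y(2+y)(d+d')+4y^2dd'\big]du .
$$

*Step 3: the degree term.* Let $m=(d+d')/2$ and $\omega=(d-d')^2/4$. Then $\eta=2m(1-m)+2\omega$ and $0\le P\le(1-ym)^2\le1$. Hence

$$
\eta P-u(d-d')^2\le2m(1-m)(1-ym)^2+\omega(2-4u).
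$$

We have $\int_0^1u^A(2-4u)\,du=\frac2{A+1}-\frac4{A+2}\le0$. So the first term in the last line of (9) is at most $4(1-m)F(m)$. Since $\mathbb E\,m=\bar z$, Lemma 6.1 and Jensen's inequality bound its expectation by $4(1-\bar z)F(\bar z)$.

*Step 4: the covariance term.* The matrix $\Gamma$ is positive semidefinite. If $L$ is too, then $\sum_{i,i'}\Gamma_{ii'}L_{ii'}\ge0$, and (8) follows.

The integrand defining $L$ is not a positive semidefinite kernel when $y$ is close to $1$. We correct it using the identity

$$
\int_0^1u^A\big[(A+2)y-1\big]du=0 .
$$

Let $\vartheta=1/\max(1,\rho)$. Adding $\vartheta$ times this identity, and substituting $A=b+\rho(d+d')$, gives

$$
L_{ii'}=\int_0^1u^b\,u^{\rho d}\,u^{\rho d'}
\begin{pmatrix}1&d\end{pmatrix}
\begin{pmatrix}2-\vartheta+\vartheta(b+2)y&-y(2+y-\vartheta\rho)\\-y(2+y-\vartheta\rho)&4y^2\end{pmatrix}
\begin{pmatrix}1\\d'\end{pmatrix}du .
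$$

The middle matrix does not depend on $i,i'$. It is positive semidefinite provided that

$$
4\big(2-\vartheta+\vartheta(b+2)y\big)\ge(2+y-\vartheta\rho)^2 .
$$

If $\rho\le1$, the left side is at least $4+8y\ge(2+y)^2$, which is at least the right side. If $\rho>1$, the left side is at least $4$ and the right side is $(1+y)^2\le4$. Thus $L$ is an integral of positive semidefinite matrices. ∎

### 6.2 The Bound for Arbitrary Tests

**Theorem 6.3.** *Let $0<\gamma\le2\tau$ and $\gamma<1/a$. Suppose that a non-interactive $\epsilon$-LDP test has Type I error at most $\alpha$ on $\mathcal N(s,t)$. Suppose also that it has power at least $1-\beta$ at every distribution $p^1$ with $\delta(p^1)\ge\gamma$ whose marginals obey the bounds $s,t$. Then*

$$
n\ge\frac{2(1-a\gamma)\big[(1-\beta)\ln(1/\alpha)-\ln2\big]}{\kappa\,\Lambda(\tilde\tau)\,\gamma^2}.
$$

*It is enough that the two guarantees hold at $p$ and $p+\gamma\Delta$, respectively, for every hard pair.*

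*Proof.* By Lemma 3.2 and post-processing, we may assume that every randomizer is a staircase.

In Theorem 6.2, a draw with $i=i'$ or $j=j'$ contributes zero, and the other draws have total probability $1/\kappa$. For a uniformly random hard pair and any staircase randomizer, (3), (1) and (2) therefore give

$$
\mathbb E\,I(p;\Delta)\le\kappa\sum_zw(z)\,a^2\bar z(1-\bar z)M(\bar z,\tilde\tau)\le\kappa\Lambda(\tilde\tau)\sum_zw(z)(1+a\bar z)=\kappa\Lambda(\tilde\tau).
$$

The likelihood ratio of one report under $p+\gamma\Delta$ against $p$ is $1+\xi$, where $\xi=a\gamma\langle\Delta,z\rangle/(1+a\langle p,z\rangle)$. Since $|\xi|\le a\gamma$, Taylor's theorem gives

$$
(1+\xi)\ln(1+\xi)\le\xi+\frac{\xi^2}{2(1-a\gamma)} .
$$

The KL divergence of one report is thus at most $\gamma^2I(p;\Delta)/(2(1-a\gamma))$.

Given the seed, the reports are independent, and their randomizers do not depend on the hard pair. We sum over individuals and average over the seed and the pair. It follows that, for some hard pair, the seed and reports together have KL divergence at most

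$$
\frac{n\gamma^2\kappa\Lambda(\tilde\tau)}{2(1-a\gamma)}.
$$

Data processing, applied to the decision, shows that this divergence is at least $(1-\beta)\ln(1/\alpha)-\ln2$. ∎

*Proof of Theorem 4.2.* The first inequality follows from Theorems 5.1 and 5.5.

For the second, consider a chi-square test with coefficient $\lambda>0$. We may assume that the hard nulls have positive entries. Otherwise, lower $s$ or $t$ to just below $\frac12$, which only shrinks the class, and use the continuity of $\Lambda$.

Fix $\theta\in(0,1)$ and $u>0$. Let $\gamma=u/\sqrt n$, and reject when $T_n>\theta\lambda u^2$. On each of the finitely many hard pairs, the Type I error tends to $\alpha_u$ and the limiting power is at least $1-\beta_u$, where

$$
\alpha_u=\Pr[\chi^2_\nu>\theta\lambda u^2],\qquad 1-\beta_u=\Pr[\chi^2_\nu(\lambda u^2)>\theta\lambda u^2].
$$

Letting $n\to\infty$ in Theorem 6.3 gives

$$
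\kappa\Lambda(\tilde\tau)u^2/2\ge(1-\beta_u)\ln(1/\alpha_u)-\ln2 .
$$

As $u\to\infty$, we have $\beta_u\to0$ and $\ln(1/\alpha_u)\sim\theta\lambda u^2/2$. Hence $\theta\lambda\le\kappa\Lambda(\tilde\tau)$, and we let $\theta\to1$. ∎

For fixed $\nu$ and $\beta$, a chi-square test needs noncentral parameter $(2+o(1))\ln(1/\alpha)$ as $\alpha\to0$. Against local alternatives, `LocalScoreIND` therefore reaches power $1-\beta$ once $n\gamma^2\ge(2+o(1))\ln(1/\alpha)/\Lambda(\tau)$. This matches Theorem 6.3 when the table is large and $\beta$ is small.

## 7 Comparison of Noncentral Parameters

**Lemma 7.1.** *The coefficient of* `LocalBitFlipIND` *is $1/(\tau+v_\epsilon)$.*

*Proof.* Let $f$ be a unit normal matrix. By (4) and Lemma 5.2(a),

$$
\langle f,\Sigma_pf\rangle\le\sum_xp_xf_x^2+v_\epsilon\le\Big(\sum_xp_x^2f_x^2\Big)^{1/2}+v_\epsilon\le\tau+v_\epsilon .
$$

Lemma 4.3 and Cauchy–Schwarz then give $\mu(p,\Delta)\ge\langle f,\Delta\rangle^2/(\tau+v_\epsilon)$.

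For a hard pair, $\Sigma_p\Delta=(\tau+v_\epsilon)\Delta$, so equality holds with $f=\Delta$. If that null has zero entries, approach it by hard nulls with slightly smaller $s_0$ or $t_0$. ∎

By Theorem 4.2, the exact factor by which `LocalBitFlipIND` can be improved as $r,c\to\infty$ is

$$
\mathcal R(\epsilon,\tau)=(\tau+v_\epsilon)\Lambda(\tau).
$$

`LocalScoreIND` achieves at least this factor on every table. The following bounds are proved in the appendix.

**Theorem 7.2.** *For every $\epsilon>0$, we have $\mathcal R(\epsilon,\frac14)\le\frac65$. Moreover, uniformly in $\tau\in(0,\frac14]$,*

$$
\sup_{\epsilon>0}\mathcal R(\epsilon,\tau)=\frac1{\sqrt{27\tau}}+O(1).
$$

The table gives rounded values of the formulas for unrestricted marginals.

| $\epsilon$ | `LocalBitFlipIND` | $\Lambda(1/4)$ | optimal $q$ | $\mathcal R(\epsilon,1/4)$ |
|---|---|---|---|---|
| 1 | 0.240 | 0.250 | 0.33 | 1.04 |
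| 2 | 0.854 | 0.946 | 0.21 | 1.11 |
| 3 | 1.61 | 1.82 | 0.13 | 1.13 |
| 4 | 2.32 | 2.57 | 0.09 | 1.11 |

If no category holds more than a tenth of the population, so that $s=t=0.1$, the factor at $\epsilon=4$ is about $2$.

## 8 Conclusion

We have found the best worst-case noncentral parameter of non-interactive $\epsilon$-LDP independence tests on large tables, for every privacy level and all fixed bounds on the marginals. The bit flipping test of Gaboardi and Rogers is close to optimal when nothing is known about the marginals. When the marginals are spread out, it can lose a factor of order $\tau^{-1/2}$. Asymmetric flipping with reweighted reports attains the optimum in both cases.

Our bounds do not identify the exact constant for small tables. For $2\times2$ tables they differ by a factor of $4$. The results also do not cover interactive protocols or relaxed privacy definitions, and the optimality of our test is specific to the Euclidean effect size.

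## A Omitted Proofs

*Proof of Lemma 4.4.* Let $\check H$ be the table of reports and $\hat p$ the debiased estimate of $p$, with marginals $\hat\pi,\hat\sigma$. In each cell, the difference between $\check H/n$ and its fitted value is

$$
\pm\frac a{a+4}(\hat p_{11}-\hat\pi_1\hat\sigma_1).
$$

By the delta method, this equals $\pm\langle g,\check H/n-\check p\rangle+o_P(n^{-1/2})$, where $g_{ij}=(\mathbb 1\{i=1\}-\pi_1)(\mathbb 1\{j=1\}-\sigma_1)$. The statistic therefore converges to $K\chi_1^2$ with $K=\mathrm{Var}_{\check p}(g)\sum_x1/\check p_x$.

As $\pi_1,\sigma_1\to1$, the function $g$ tends to the indicator of the cell $(2,2)$, and $\check p\to(e^\epsilon,1,1,1)/(e^\epsilon+3)$. Hence

$$
K\to\frac{(e^\epsilon+2)(3+e^{-\epsilon})}{e^\epsilon+3}=3-\frac{2(1-e^{-\epsilon})}{e^\epsilon+3}>\frac52 .\qquad∎
$$

*Proof of Lemma 5.3.* Let $h=-\ln k$. Then $h'(u)=\tanh((u+u_0)/2)$ with $u_0=\ln((1-q)/q)\ge0$. On $(0,\infty)$, the function $h'$ is positive, increasing and concave. It follows that $k$ is decreasing, $G$ is increasing, and $h'(u)/u$ is nonincreasing. It remains to show that $G'(y)/y$ is nonincreasing.

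Fix $y>0$, and let $U$ have density proportional to $e^{-u}k(yu)$ on $(0,\infty)$. Put

$$
m=\mathbb E U,\qquad V=1+yh'(yU),\qquad W=yUh'(yU).
$$

Integration by parts gives $\mathbb E[U^jV]=j\,\mathbb EU^{j-1}$ for $j\ge1$. In particular, $\mathbb EW=1-m>0$.

Differentiating under the integral gives $yG'/G=1-m$ and $y\,\frac{dm}{dy}=-\mathrm{Cov}(U,W)$. Since $G'/y=G(1-m)/y^2$,

$$
y\frac d{dy}\ln\frac{G'(y)}y=(1-m)+\frac{\mathrm{Cov}(U,W)}{1-m}-2=\frac{\mathbb E[UW]}{\mathbb EW}-1-2m .
$$

We apply Chebyshev's association inequality twice.

- Under the law of $U$ weighted by $U^2$, the function $W/U^2$ is nonincreasing. This gives $\mathbb E[UW]/\mathbb EW\le\mathbb EU^3/\mathbb EU^2$.
- Under the law weighted by $U$, both $U^2$ and $V$ are increasing. This gives $\mathbb EU^3\,\mathbb E[UV]\le\mathbb E[U^3V]\,\mathbb EU$, that is, $\mathbb EU^3\le3m\,\mathbb EU^2$.

The logarithmic derivative above is therefore at most $3m-1-2m<0$. ∎

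*Proof of Lemma 5.4.* Write $N=1+aq$, $Y=N+a\tau(1+B-4q)$ and $M=\mathbb E[1/Y]$. The function $M(q,\cdot)$ is convex, and

$$
-\tau\,\partial_\tau M=\mathbb E\frac{Y-N}{Y^2}=M(1-NM)-N\,\mathrm{Var}(1/Y). \tag{10}
$$

It suffices to show that this quantity is nonnegative.

Stationarity of (1) in $q$ reads $(1-2q)M+q(1-q)\partial_qM=aq(1-q)M/N$. Here

$$
q(1-q)\partial_qM=\mathbb E\frac{B-2q}Y-aq(1-q)(1-4\tau)\,\mathbb E\frac1{Y^2}\le\mathbb E\frac{B-2q}Y .
$$

It follows that

$$
1-NM=a\tau\,\mathbb E\frac{1+B-4q}Y\ge\frac{a^2\tau q(1-q)M}N .
$$

Let $y_0<y_1<y_2$ be the values of $Y$ at $B=0,1,2$. As a function of $B$, the variable $1/Y$ is Lipschitz with constant $a\tau/(y_0y_1)$. Hence

$$
\mathrm{Var}(1/Y)\le\frac{2q(1-q)a^2\tau^2}{y_0^2y_1^2}.
$$

Since $q\le\frac12$, we also have $M\ge1/\mathbb EY\ge1/y_1$. So (10) is at least

$$
\frac{a^2\tau q(1-q)}{Ny_1^2}\Big(1-\frac{2\tau N^2}{y_0^2}\Big).
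$$

By (5), $2\tau N^2\le2\tau(1+a)\le(1+a\tau)^2\le y_0^2$, which completes the proof. ∎

*Proof of Lemma 6.1.* Write $A=b+2\rho m$, $y=1-u$, $\ell=-\ln u$ and $V=1-ym\ge0$. Differentiating twice in $m$ gives

$$
F''(m)=\int_0^1u^A\Big[2\rho(2\rho m\ell^2-2\ell)V^2+8\rho m\ell yV+(2my^2-4yV)\Big]du .
$$

The functions $u^{A+1}\ell^2V^2$ and $2u^Ay^2V$ vanish at both endpoints. Integrating their derivatives in $u$ gives, respectively,

$$
\int_0^1u^A(2\rho m\ell^2-2\ell)V^2du=-\int_0^1u^A\big[(b+1)\ell^2V^2+2mu\ell^2V\big]du\le-2m\int_0^1u^{A+1}\ell^2V\,du,
$$

$$
\int_0^1u^A(2my^2-4yV)\,du=-2A\int_0^1u^{A-1}y^2V\,du\le-4\rho m\int_0^1u^{A-1}y^2V\,du .
$$

Substituting these bounds completes a square:

$$
F''(m)\le-4\rho m\int_0^1u^{A-1}V\,(u\ell-y)^2du\le0 .
$$

Next, let $X\sim\mathrm{Binomial}(3,m)$. By Jensen's inequality,

$$
F(m)=\frac13\,\mathbb E\frac X{A+X}\le\frac m{b+2\rho m+3m}\le\frac1{b+2\rho+3}=F(1).
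$$

A concave function that is maximized at the right endpoint is nondecreasing, so $F'\ge0$. Hence $((1-m)F)''=(1-m)F''-2F'\le0$. ∎

*Proof of Theorem 7.2.* For $A_0,A_1>0$, substituting the odds $q/(1-q)$ and applying the AM–GM inequality gives

$$
\max_q\frac{q(1-q)}{(1+aq)\big(A_0(1-q)+A_1q\big)}=\frac1{\big(\sqrt{A_1}+\sqrt{(1+a)A_0}\big)^2}. \tag{11}
$$

Write $\zeta=e^{\epsilon/2}=\sqrt{1+a}$.

For the first claim, let $\eta=a/(4+2a)<\frac12$. Expanding the binomial expectation,

$$
\Big(1+\frac a4\Big)M(q,\tfrac14)=1-2q\eta+2q^2\eta\,\frac a{4+3a}\le1-2q\eta+2q^2\eta^2\le\frac1{1+2q\eta}.
$$

Apply (11) with $A_0=1$ and $A_1=1+2\eta=2\zeta^2/(\zeta^2+1)$. Since $\frac14+v_\epsilon=(\zeta+1)^4/(4a^2)$, we obtain

$$
\mathcal R(\epsilon,\tfrac14)\le\frac{(\zeta+2+\zeta^{-1})^2}{\Big(\sqrt{\zeta^2+3}+\sqrt{2(\zeta^2+3)/(\zeta^2+1)}\Big)^2}\le\frac{(\zeta+2+\zeta^{-1})^2}{(\zeta+\sqrt2)^2+(\sqrt3+\sqrt2/\zeta)^2}.
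$$

The second step uses $(\zeta^2+3)/(\zeta^2+1)\ge1+\zeta^{-2}$ and the triangle inequality in $\mathbb R^2$. Six times the last denominator minus five times the numerator equals

$$
\zeta^2-(20-12\sqrt2)\zeta+\frac{12\sqrt6-20}\zeta+\frac7{\zeta^2}\ \ge\ \zeta^2+\frac9\zeta-3.1\,\zeta .
$$

This is positive, because $\zeta^2/2+\zeta^2/2+9/\zeta\ge3(9/4)^{1/3}\zeta>3.9\,\zeta$.

For the second claim, Jensen's inequality and $B\ge0$ give

$$
\frac1{1+a\tau+aq(1-2\tau)}\le M(q,\tau)\le\frac1{1+a\tau+aq(1-4\tau)} .
$$

Put $\xi=\sqrt{1+a\tau}$ and $\Lambda_0=a^2/\big((1+a)(1+\xi)^2\big)$. By (11),

$$
\Lambda_0\le\Lambda(\tau)\le\frac{\Lambda_0}{1-3\tau}.
$$

We have $\tau\Lambda_0\le1$, and uniformly in $\epsilon$ and $\tau$,

$$
v_\epsilon\Lambda_0=\frac{\zeta+2+\zeta^{-1}}{(1+\xi)^2}=\frac{\sqrt a}{(1+\xi)^2}+O(1)=\frac1{\sqrt\tau}\cdot\frac{\sqrt{\xi^2-1}}{(1+\xi)^2}+O(1).
$$

As $\epsilon$ varies, $\xi$ ranges over $(1,\infty)$. The last fraction is maximized at $\xi=2$, where it equals $1/\sqrt{27}$. The factor $1/(1-3\tau)$ changes the result by only $O(1)$. ∎
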